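\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\begin{document}

\title{Limits of performance-guaranteed regularization: The price of gauge symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a set of probability models is one orbit of a gauge group, their Boltzmann average at the Nishimori temperature is the best gauge-covariant estimate for every ground truth in the set. Any model set can be enlarged to an orbit, and we determine how far this extends the guarantee. For two models, the Kullback--Leibler risk of the best enlargement is $(1+o(1))/N$ in the worst case, where $N$ is the sample size. For three models there is no bound at all: for every $N$, three nearly identical densities can force an arbitrarily large minimax risk on every orbit that contains them. If the set contains $2N+1$ mixtures of the same two densities, every covariant estimate has infinite loss almost surely. This excludes mixture models and Boltzmann machines at every sample size. Finally, $M$ models with Bhattacharyya separation $\Delta$ can be symmetrized with small risk once $N\ge 3\Delta^{-1}\ln M$, and this order is optimal for large $M$.
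\end{abstract}

\maketitle

\section{Introduction}

An estimate $\tilde P^\xi$ of a distribution $Q$, computed from independent samples $\xi=(\xi_1,\dots,\xi_N)$, is commonly scored by the Kullback--Leibler (KL) divergence $D[Q,P]=\int dQ\,\ln(dQ/dP)$. Its risk is
\begin{equation}
R_N(Q,\tilde P):=\bigl\langle D[Q,\tilde P^\xi]\bigr\rangle ,
\end{equation}
where the average is over data drawn from $Q$. To regularize the maximum likelihood method on a model set $\mathcal M$, Ichiki~\cite{ichiki} considered the Boltzmann mixture
\begin{equation}
\hat P^\xi_\beta=\frac{\sum_{P\in\mathcal M}L_P^{\beta/N}P}{\sum_{P\in\mathcal M}L_P^{\beta/N}},
\qquad L_P=\prod_{i=1}^N P(\xi_i).
\label{eq:mix}
\end{equation}
Treating changes of variables as gauge transformations, in analogy with spin glasses~\cite{nishimori}, that work argued that the Nishimori condition $\beta=N$ is optimal for the ground truth $P_{\rm GT}$:
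\begin{equation}
R_N(P_{\rm GT},\hat P_\beta)\ge R_N(P_{\rm GT},\hat P_N).
\label{eq:guarantee}
\end{equation}

The inequality is stated there for arbitrary $\mathcal M$. Its derivation, however, treats $\hat P_\beta/\hat P_N$ as gauge invariant, and this step needs the transformations to map $\mathcal M$ onto itself. For example, let $\mathcal M$ consist of the uniform densities on $[0,1]$ and $[0,1/2]$, with the latter as the ground truth. The risk is $\ln[1+1/(1+2^{\beta+1})]$, which decreases for all $\beta$. For a general finite set, Eq.~(\ref{eq:guarantee}) holds on average over $P_{\rm GT}\in\mathcal M$~\cite{aitchison}. It holds for each ground truth separately when $\mathcal M$ is one orbit of a group and is weighted by the right Haar measure. This mechanism is known both in physics~\cite{iba} and in the theory of invariant prediction~\cite{eaton,liang,bolik}.

Two ideas in Ref.~\cite{ichiki} suggest a repair. Any two densities are connected by a change of variables~\cite{brenier}, and the model set may be extended. One can therefore add models until the set becomes an orbit. We call the result a completion, and we call the smallest minimax risk of a completion the price $\rho_N(\mathcal M)$ of gauge symmetry. Without any symmetry, a risk of $(\ln M)/(N+1)$ is achievable on every set of $M$ models~\cite{yang,compton}. Since both the group and the added models can be chosen freely, one may hope for a comparable price. We show that
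\begin{equation}
\sup_{|\mathcal M|=2}\rho_N(\mathcal M)=\frac{1+o(1)}{N},
\quad
\sup_{|\mathcal M|=3}\rho_N(\mathcal M)=\infty ,
\label{eq:main}
\end{equation}
where the second equality holds for every $N$.

The closest earlier results ask whether a given family is itself an orbit. Brillinger~\cite{brillinger} gave conditions for invariance under a Lie group. Borges and Pfanzagl~\cite{borges} showed that a one-parameter exponential family generated by a group is of normal or gamma type. Such results do not restrict the subsets of an orbit, because every set of densities is such a subset. Embeddings in orbits have been studied for finite point sets in Euclidean space~\cite{leader}, but we know of no earlier bound on their statistical cost. Our lower bounds need no topology, amenability, or dimension bound on the group.

The paper is organized as follows. Section~\ref{sec:def} defines completions and recalls two standard tools. Section~\ref{sec:three} proves the lower bound for three models. Section~\ref{sec:line} shows that models on a line force infinite loss, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:tree} constructs a completion of any finite set and finds the sample size that completion requires. Section~\ref{sec:two} determines the price for two models. The last section summarizes the results and lists open questions.

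\section{Gauge-symmetric completion}\label{sec:def}

Let $\mathcal M$ be a set of densities on $\mathbb R^d$. We allow the user to attach to each data point an auxiliary variable, drawn from a known law $\nu$ on a standard Borel space $\mathcal U$. Let $G$ be a group of Borel bijections of $\mathcal X=\mathbb R^d\times\mathcal U$, and write $gQ$ for the image of a measure $Q$ under $g$. A \emph{completion} of $\mathcal M$ is a choice of $(\mathcal U,\nu,G)$ for which all $P\otimes\nu$ with $P\in\mathcal M$ lie in a single orbit $\mathcal O$. The setting of Ref.~\cite{ichiki} corresponds to a one-point space $\mathcal U$. Our lower bounds cover this case, while our constructions use the auxiliary variable. Integrating that variable out of an estimate can only reduce the KL divergence.

An estimator assigns, measurably, a probability measure $\tilde P^\xi$ on $\mathcal X$ to each $\xi\in\mathcal X^N$. We define
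\begin{equation}
\rho_N(\mathcal M):=\inf_{\rm completions}\ \inf_{\tilde P}\ \sup_{Q\in\mathcal O}R_N(Q,\tilde P).
\end{equation}
The estimator is \emph{covariant} if, for each $g\in G$, we have $\tilde P^{g\xi}=g\tilde P^\xi$ almost surely under every $Q\in\mathcal O$. The mixture (\ref{eq:mix}), taken over $\mathcal O$, is covariant at every $\beta$ at which it is defined. The same holds if the sum is replaced by an integral against a measure that $G$ preserves up to constant factors. By gauge invariance of $D$, a covariant estimator has constant risk on $\mathcal O$. Its risk is therefore at least $\rho_N(\mathcal M)$ at each of the \emph{original} models.

Both of our tools use the identity
\begin{equation}
\sum_v w_vD[Q_v,\tilde P]=\sum_v w_vD[Q_v,\bar Q]+D[\bar Q,\tilde P],
\label{eq:comp}
\end{equation}
which holds for any countable mixture $\bar Q=\sum_vw_vQ_v$.

The first tool gives lower bounds. Let a random label $\sigma$ with finitely many values select a member of $\mathcal O$. Draw the data $\xi$ and a further point $x$ independently from that member, and let $I_N=I(\sigma;\xi)$ be the mutual information. Equation~(\ref{eq:comp}) with the posterior weights gives, for every estimator,
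\begin{equation}
\sup_{Q\in\mathcal O}R_N(Q,\tilde P)\ge I(\sigma;x|\xi)=I_{N+1}-I_N .
\label{eq:info}
\end{equation}
The right-hand side equals $I(\sigma;x)-I(\xi;x)$, so it is nonincreasing in $N$.

The second tool is the Nishimori identity. Suppose that $G$ is countable, with unit $e$, and that the members $Q_v=vQ_e$ of $\mathcal O$ are distinct. Let $L_v$ be the likelihood of $Q_v$ with respect to a common dominating measure, and let $\langle\cdot\rangle_v$ denote the average over data from $Q_v$. Assume that
\begin{equation}
H_N:=\Bigl\langle\ln\sum_{v\in G}L_v/L_e\Bigr\rangle_e<\infty .
\label{eq:H}
\end{equation}
The weights $w_v=L_v/\sum_uL_u$ are then well defined, and $w_{gv}(g\xi)=w_v(\xi)$ almost surely. Let $\varphi_v(\xi)$ be nonnegative or bounded functions with the same transformation rule. Since $L_ew_v=L_vw_e$, we have $\langle w_v\varphi_v\rangle_e=\langle w_e\varphi_v\rangle_v=\langle w_{v^{-1}}\varphi_e\rangle_e$. Summing over $v$ gives
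\begin{equation}
\langle\varphi_e\rangle_e=\Bigl\langle\sum_vw_v\varphi_v\Bigr\rangle_e .
\label{eq:nishimori}
\end{equation}
Take $\varphi_v=D[Q_v,\tilde P^\xi]$ and use Eq.~(\ref{eq:comp}). It follows that $\hat P_N=\sum_vw_vQ_v$ is the best covariant estimator, so Eq.~(\ref{eq:guarantee}) holds on such a completion. The ratio $d\hat P_N/dQ_e$ at a new point is the ratio of the sums in Eq.~(\ref{eq:H}) for $N+1$ and $N$ samples. Hence
\begin{equation}
R_N(Q,\hat P_N)=H_N-H_{N+1}\le H_N
\label{eq:risk}
\end{equation}
for every $Q\in\mathcal O$. This risk is nonincreasing in $N$, because discarding a sample preserves covariance.

\section{Lower bound for three models}\label{sec:three}

Consider three distinct models, one of which is the midpoint of the other two. Write them as $P_0$ and $P_\pm=(1\pm s)P_0$ with $|s|\le1$. With $A=\{s>0\}$, put
\begin{equation}
\epsilon=P_0(A),\quad \delta=\int_A s\,dP_0,\quad \chi=\int s^2dP_0 ,
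\end{equation}
and $\kappa=\epsilon\chi/\delta^2$. Note that $0<\delta\le\epsilon$. The shape factor $\kappa$ is close to one in the examples of Section~\ref{sec:ex}. In this section we prove that \emph{whenever $\kappa N\epsilon\le1/32$,}
\begin{equation}
\rho_N(\{P_-,P_0,P_+\})\ge\frac{1}{2048\,\kappa^2N^2\epsilon}.
\label{eq:three}
\end{equation}

Fix a completion. Every member of $\mathcal O$ is the midpoint of a copy of the triple, so we can run a measure-valued martingale inside $\mathcal O$. Martingales of this form are used in feedback coding~\cite{horstein} and in stochastic localization~\cite{eldan}. Here the direction of each step is dictated by the unknown group, and the bound must hold for all possible directions.

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent fair signs, and let $Q_0=P_0\otimes\nu$. Regard $s$ as a function on $\mathcal X$. Given $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$, choose $g_t\in G$ with $Q_{t-1}=g_tQ_0$. Put $s_t=s\circ g_t^{-1}$, $A_t=\{s_t>0\}$, and
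\begin{equation}
Q_t:=g_t(P_{\sigma_t}\otimes\nu)=(1+\sigma_ts_t)Q_{t-1}\in\mathcal O .
\end{equation}
The law of $s_t$ under $Q_{t-1}$ is that of $s$ under $P_0$. The conditional mean of $Q_n$ given $\sigma_1,\dots,\sigma_t$ is $Q_t$. We draw $\xi$ and $x$ from $Q_n$, and $\langle\cdot\rangle$ denotes the average over $(\sigma,\xi,x)$.

First, the data contain little information about the signs. From $\ln(1+z)\le z$ and the martingale property,
\begin{equation}
\langle D[Q_n,Q_0]\rangle\le\sum_{t=1}^n\Bigl\langle\sigma_t\int s_t\,dQ_t\Bigr\rangle=n\chi .
\end{equation}
Thus $I_N\le N\langle D[Q_n,Q_0]\rangle\le Nn\chi$. Let $b_t$ be the conditional mean of $\sigma_t$ given $(\sigma_{<t},\xi)$, and let $b_t'$ be its conditional mean given $(\sigma_{<t},\xi,x)$. By Pinsker's inequality, the KL divergence between two signs with means $b'$ and $b$ is at least $(b'-b)^2/2$. The chain rule for mutual information therefore gives
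\begin{eqnarray}
\sum_t\langle b_t^2\rangle&\le&2I_N\le2Nn\chi ,\label{eq:b}\\
\sum_t\langle(b_t'-b_t)^2\rangle&\le&2I(\sigma;x|\xi).\label{eq:bb}
\end{eqnarray}

Second, the final masses $m_t=Q_n(A_t)$ are small. For fixed $t$, the sequence $\mu_u=Q_u(A_t)$, $u\ge t-1$, is a nonnegative martingale that starts from $\epsilon$. Its increments are $\sigma_ua_u$, where $a_u=\int_{A_t}s_u\,dQ_{u-1}$ is determined by $\sigma_{<u}$. The positive and negative parts of $s_u$ both have integral $\delta$, so $|a_u|\le\delta$. Consequently
\begin{equation}
\langle\mu_u^3\rangle-\langle\mu_{u-1}^3\rangle=3\langle\mu_{u-1}a_u^2\rangle\le3\epsilon\delta^2 .
\end{equation}
Summing over $u$ and using the Cauchy--Schwarz inequality, we find
\begin{equation}
\langle m_t^2\rangle\le\sqrt{\langle m_t\rangle\langle m_t^3\rangle}\le\epsilon\sqrt{\epsilon^2+3n\delta^2}.
\label{eq:m}
\end{equation}

Put $B=(8\kappa N)^{-2}$, and let $n$ be the largest integer with $\epsilon^2+3n\delta^2\le B$. The assumption gives $\delta^2\le\epsilon^2\le B/16$. Hence $3n\delta^2\ge B-4\epsilon^2\ge 3B/4$, that is, $n\delta^2\ge B/4$. Equations~(\ref{eq:b}) and (\ref{eq:m}) now yield
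\begin{equation}
\Bigl(\sum_t\langle b_tm_t\rangle\Bigr)^2\le2Nn\chi\cdot n\epsilon\sqrt B=\frac{(n\delta)^2}{4}.
\label{eq:bm}
\end{equation}

Finally, we test the signs against the new point $x$. Let $\eta_t$ be the indicator of $x\in A_t$, which is a function of $(\sigma_{<t},x)$. We have $\langle\eta_t^2\rangle=\epsilon$ and $\langle b_t\eta_t\rangle=\langle b_tm_t\rangle$, while
\begin{equation}
\langle b_t'\eta_t\rangle=\langle\sigma_t\eta_t\rangle=\langle\sigma_tQ_t(A_t)\rangle=\delta .
\end{equation}
By Eqs.~(\ref{eq:bm}) and (\ref{eq:bb}),
\begin{equation}
\frac{n\delta}{2}\le\sum_t\langle(b_t'-b_t)\eta_t\rangle\le\sqrt{2I(\sigma;x|\xi)\,n\epsilon}.
\end{equation}
Thus $I(\sigma;x|\xi)\ge n\delta^2/(8\epsilon)\ge B/(32\epsilon)$. Together with Eq.~(\ref{eq:info}), this proves Eq.~(\ref{eq:three}).

The bound is unchanged when $s$ is multiplied by a small positive constant. Making the three models more similar does not help, because the walk simply takes more steps. Symmetry compounds one small perturbation into a large amount of structure on sets that are too light for $N$ samples to explore.

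\section{Models on a line}\label{sec:line}

With more collinear models, no condition on their shape is needed. Let $P_t=(1-t)P_0+tP_1$ with $P_0\ne P_1$. We prove that \emph{if $\mathcal M$ contains $P_t$ for $2N+1$ values of $t$, then every covariant estimator on every completion satisfies}
\begin{equation}
D[Q,\tilde P^\xi]=\infty\quad\text{almost surely}
\label{eq:line}
\end{equation}
\emph{for every ground truth $Q\in\mathcal O$.}

Let $T$ be the set of these values. After reparametrizing the line, we may assume that $\min T=0$ and $\max T=1$. Put $Q_t=P_t\otimes\nu$, and for $t\in T$ choose $g_t\in G$ with $g_tQ_0=Q_t$. These maps generate a countable group $\Gamma$. Let $\lambda$ be a mixture of all $gQ_0$, $g\in\Gamma$, with positive weights. Then $\Gamma$ preserves the null sets of $\lambda$, and each $Q_t$ has a density $q_t$ with respect to $\lambda$.

For a finite measure $\mu$, let $\sqrt\mu\in L^2(\lambda)$ be the square root of the density of its absolutely continuous part. For $g\in\Gamma$, the operator
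\begin{equation}
U_gf=\sqrt{\frac{d(g\lambda)}{d\lambda}}\;f\circ g^{-1}
\end{equation}
is unitary on $L^2(\lambda)$, and $\sqrt{g\mu}=U_g\sqrt\mu$. Since $\mathcal X$ is standard Borel, $\sqrt{\tilde P^\xi}$ has a version that is jointly measurable in $\xi$ and its argument. Define the mean amplitude of the estimator by
\begin{equation}
f_t=\int\sqrt{\tilde P^\xi}\;dQ_t^{\otimes N}(\xi)\in L^2(\lambda),\qquad0\le t\le1 .
\end{equation}
Covariance gives $f_t=U_{g_t}f_0$ for $t\in T$. Hence each of the two quantities
\begin{equation}
\|f_t\|^2,\qquad\int\sqrt{q_t}\,f_t\,d\lambda
\label{eq:inv}
\end{equation}
is constant on $T$.

Because $Q_t$ is affine in $t$, the vector $f_t$ is a polynomial in $t$ of some degree $k\le N$. If $k\ge1$, then $\|f_t\|^2$ is a polynomial of degree exactly $2k$, which cannot take one value at $2N+1$ points. Therefore $f_t=f\ge0$ does not depend on $t$.

Now take $t\in T$ with $0<t<1$. The second quantity in Eq.~(\ref{eq:inv}) gives
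\begin{equation}
\int\bigl[\sqrt{q_t}-(1-t)\sqrt{q_0}-t\sqrt{q_1}\bigr]f\,d\lambda=0 .
\end{equation}
By strict concavity of the square root, the bracket is nonnegative, and it is positive on $C=\{q_0\ne q_1\}$. Thus $f=0$ almost everywhere on $C$. For almost all data from $Q_t$, the absolutely continuous part of $\tilde P^\xi$ then vanishes on $C$. Since $Q_t(C)>0$, the measure $Q_t$ is not absolutely continuous with respect to $\tilde P^\xi$. This proves Eq.~(\ref{eq:line}) for $Q_t$, and covariance extends it to all of $\mathcal O$.

The proof also allows estimates of total mass less than one. On a countable orbit, apply it to the mixture (\ref{eq:mix}), set to zero wherever its denominator diverges. When the denominator is finite, the mixture gives positive weight to the ground truth, which we have just shown to have probability zero. The partition function therefore diverges almost surely at every $\beta>0$.

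\section{Simple examples}\label{sec:ex}

\subsection{Three biased coins}

Let $P_0$ be uniform on $[0,1]$. Take $s=\delta/\epsilon$ on $[0,\epsilon]$ and $s=-\delta/(1-\epsilon)$ on $(\epsilon,1]$. The models describe coins with biases $\epsilon-\delta$, $\epsilon$, and $\epsilon+\delta$, and $\kappa=1/(1-\epsilon)$. For $0<\delta\le\epsilon\le1/(64N)$, Eq.~(\ref{eq:three}) gives
\begin{equation}
\rho_N\ge\frac{1}{2200\,N^2\epsilon}.
\end{equation}
Letting $\epsilon\to0$ proves the second equality in Eq.~(\ref{eq:main}). With $\delta=\epsilon^2$, all three densities lie between $1-\epsilon$ and $1+\epsilon$. Every mixture of the three then has loss tending to zero, whereas the risk after any completion tends to infinity.

Smoothness does not remove the effect. Mix two normal densities of unit variance, giving the second one the weight $w/2$, $w$, or $3w/2$. As the distance between the means grows, $\epsilon\to w$ and $\kappa\to1/(1-w)$, so the price is again unbounded as $w\to0$.

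\subsection{Mixture models and Boltzmann machines}

A mixture model with a free weight contains a line segment, even if the weight is confined to a short interval. Equation~(\ref{eq:line}) then applies for every $N$.

The proofs above are unchanged for discrete data. In a Boltzmann machine, varying the bias of one visible spin $x_1$ moves the distribution along the segment between its conditional laws given $x_1=+1$ and $x_1=-1$. Thus Eq.~(\ref{eq:line}) applies again. This segment also contains coin triples with arbitrarily small $\epsilon$, so the family of Boltzmann machines has $\rho_N=\infty$ for all $N$.

In contrast, the uniform densities on $[0,1]$, $[0,2]$, and $[1,2]$ are collinear and belong to one orbit of the affine group. For $N=1$, every covariant estimator fails. For $N=2$, the Cauchy density with center $\xi_1$ and width $|\xi_1-\xi_2|$ is covariant and has finite risk. Three collinear models alone therefore do not force infinite loss when $N\ge2$.

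\section{Completion of a finite model set}\label{sec:tree}

Let $\mathcal M=\{P_1,\dots,P_M\}$ with $M\ge2$, and define its separation by
\begin{equation}
\Delta=\min_{i\ne j}\Bigl(-\ln\int dx\,\sqrt{P_i(x)P_j(x)}\Bigr)>0 .
\end{equation}
We show that the sample size needed for a useful completion is of order $\Delta^{-1}\ln M$ in the worst case, when $M$ is large.

\subsection{Construction on a tree}

We first show that \emph{$\mathcal M$ has a completion on which, for $N\Delta>2\ln M$, Eq.~(\ref{eq:guarantee}) holds and}
\begin{equation}
R_N(Q,\hat P_N)\le-2\ln\bigl(1-M^2e^{-N\Delta}\bigr)
\label{eq:tree}
\end{equation}
\emph{for every $Q\in\mathcal O$.} The construction adapts the nonsingular Bernoulli actions on trees of Ref.~\cite{arano}. The convergence estimate is of the kind used there and in Ref.~\cite{vaes}.

Let $G$ be the free group on $g_2,\dots,g_M$, and put $g_1=e$. Take two copies of $G$, called sites and vertices. Join each site $c$ to the vertex $cg_j$ by an edge with label $j$, for $j=1,\dots,M$. Contracting the edges with label $1$ gives the Cayley graph of $G$, so this graph is an $M$-regular tree. Let $j(c,v)$ be the first label on the path from the site $c$ to the vertex $v$, and define
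\begin{equation}
Q_v=\bigotimes_{c\in G}P_{j(c,v)}\quad\text{on }(\mathbb R^d)^G .
\end{equation}
The shift $(gx)_c=x_{g^{-1}c}$ maps $Q_v$ to $Q_{gv}$. The factors of $Q_u$ and $Q_v$ differ exactly at the sites on the path between $u$ and $v$. In particular, $Q_{g_1},\dots,Q_{g_M}$ differ only at the site $e$, where their factors are $P_1,\dots,P_M$. Regarding all other coordinates as auxiliary, we obtain a completion.

There are $M(M-1)^{2k-1}$ vertices whose path from the vertex $e$ contains $k\ge1$ sites. Each of them satisfies $\langle\sqrt{L_v/L_e}\rangle_e\le e^{-kN\Delta}$. From $\sum_vz_v\le(\sum_v\sqrt{z_v})^2$ and Jensen's inequality,
\begin{equation}
H_N\le2\ln\Bigl[1+\sum_{k\ge1}M(M-1)^{2k-1}e^{-kN\Delta}\Bigr].
\label{eq:Htree}
\end{equation}
Bounding the coefficients by $M^{2k}$ and using Eq.~(\ref{eq:risk}) proves Eq.~(\ref{eq:tree}). In particular, the risk is at most $2/(M-1)$ for $N\ge3\Delta^{-1}\ln M$.

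\subsection{Necessity of the sample size}

Conversely, let $0<\Delta\le1/4$ and $M'=M-1\ge144$. We show that \emph{some set of $M$ models with separation $\Delta$ satisfies}
\begin{equation}
\rho_N(\mathcal M)\ge\frac{\Delta}{8}\Bigl\lfloor\frac{\sqrt{M'}}{12}\Bigr\rfloor
\quad\text{for all }N\le\frac{\ln M'}{8\Delta}.
\label{eq:threshold}
\end{equation}

Put $h=1-e^{-2\Delta}$, so that $3\Delta/2\le h\le2\Delta$. Let $P_0$ be uniform on $[0,1]$, and let $A_1,\dots,A_{M'}$ be independent events of probability $h$. Let $P_j$ be $P_0$ conditioned on avoiding $A_j$. The set $\{P_0,\dots,P_{M'}\}$ has separation $\Delta$.

In any completion, start from $Q_0=P_0\otimes\nu$ and take $n=\lfloor\sqrt{M'}/12\rfloor$ steps as follows. Write $Q_{t-1}=g_tQ_0$ and $A_{t,j}=g_t(A_j\times\mathcal U)$. Choose $\sigma_t$ independently and uniformly from $\{1,\dots,M'\}$, and let $Q_t\in\mathcal O$ be $Q_{t-1}$ conditioned on avoiding $A_{t,\sigma_t}$. The data are drawn from $Q_n$. Each step multiplies the density by at most $e^{2\Delta}$. Hence $D[Q_n,Q_{t-1}]\le2n\Delta$ for all $t$, and
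\begin{equation}
I_N\le2Nn\Delta\le\frac n4\ln M' .
\end{equation}

A somewhat larger sample reveals much more. The events $A_{t,j}$ are independent under $Q_{t-1}$, so $D[Q_n,Q_{t-1}]$ is at least the sum over $j$ of the KL divergences of their indicators. The divergence of a coin of bias $p\le h$ from one of bias $h$ is at least $(h-p)^2/(2h)$. Therefore at most $16n\Delta/h\le11n$ indices $j$ have $Q_n(A_{t,j})\le h/2$.

Take $m=\lceil2h^{-1}\ln M'\rceil$ samples, and list the indices $j$ for which $A_{t,j}$ contains none of them. This list is determined by $\sigma_{<t}$ and the samples, and it contains $\sigma_t$ almost surely. Its mean size is at most $11n+M'e^{-mh/2}\le12n$. The conditional entropy of $\sigma_t$ is thus at most $\ln(12n)$, and
\begin{equation}
I_m\ge n\ln\frac{M'}{12n}\ge\frac n2\ln M' .
\end{equation}
We have $N<m\le2\Delta^{-1}\ln M'$. Since the increments of $I_N$ are nonincreasing, $I_{N+1}-I_N\ge(I_m-I_N)/m\ge n\Delta/8$. Equation~(\ref{eq:info}) now gives Eq.~(\ref{eq:threshold}).

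When $M\Delta^2\to\infty$, the worst-case price thus passes from divergent to vanishing within a constant factor of $N=\Delta^{-1}\ln M$. At $N=3\Delta^{-1}\ln M$, maximum likelihood on $\mathcal M$ already selects a wrong model with probability at most $Me^{-N\Delta}=M^{-2}$. In the worst case, symmetry becomes affordable only on the scale at which the data identify the model.

\section{Price for two models}\label{sec:two}

For two models, the separation drops out. We prove that \emph{for every $N\ge1$,}
\begin{equation}
\ln\Bigl(1+\frac1N\Bigr)\le\sup_{|\mathcal M|=2}\rho_N(\mathcal M)\le\frac{\ln2}{\lceil N/2\rceil},
\label{eq:two}
\end{equation}
\emph{and that the supremum is at most $1/N+O(N^{-5/4})$.} Both upper bounds are obtained from the Nishimori mixture, on completions for which Eq.~(\ref{eq:guarantee}) holds.

\subsection{Bounds for every sample size}

For the lower bound, take the uniform densities on $[0,1]$ and $[0,r]$, with $0<r<1$. In a completion, each member can be conditioned on some set of probability $r$ to give another member. Hence $\mathcal O$ contains a chain $Q_k=Q_0(\cdot|B_k)$ with nested sets $B_k$ and $Q_0(B_k)=r^k$.

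Let $\sigma$ be uniform on $\{0,\dots,n-1\}$, and draw the data from $Q_\sigma$. Let $J$ be the largest $j$ such that $B_{\sigma+j}$ contains all the data. With $z=r^N$, the event $J\ge j$ has probability $z^j$ for $j\ge0$. The ratio $L_{\sigma+j}/L_\sigma$ equals $z^{-j}$ for $j\le J$ and vanishes otherwise. By dominated convergence, the conditional entropy $\ln n-I_N=\langle\ln\sum_kL_k/L_\sigma\rangle$ tends, as $n\to\infty$, to
\begin{equation}
\Bigl\langle\ln\sum_{j=-\infty}^{J}z^{-j}\Bigr\rangle=\frac{z\ln(1/z)}{1-z}-\ln(1-z).
\end{equation}
The difference between its values at $z=r^N$ and $z=r^{N+1}$ tends to $\ln(1+1/N)$ as $r\to1$. Equation~(\ref{eq:info}) gives the lower bound.

For the upper bound, the tree of Section~\ref{sec:tree} becomes a chain with $G=\mathbb Z$. Under $Q_k$, the coordinate $x_c$ has law $P_2$ for $c<k$ and law $P_1$ for $c\ge k$. The label $k$ is thus the position of a domain wall, or change point. Equation~(\ref{eq:Htree}) shows that $H_N<\infty$ for all $N\ge1$.

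The sequence $(L_k/L_0)_k$ for $2m$ samples has the same law as $(L_{2k}/L_0)_k$ for $m$ samples. With the weights for $m$ samples, we therefore have
\begin{equation}
H_m-H_{2m}=\Bigl\langle-\ln\sum_{k\ {\rm even}}w_k\Bigr\rangle_0 .
\end{equation}
Apply Eq.~(\ref{eq:nishimori}) with $\varphi_v=-\ln\sum_jw_{v+2j}$. The right-hand side becomes the mean entropy of the parity of $k$ under the weights $w_k$, which is at most $\ln2$. The left-hand side is the sum of the risks at the sample sizes $m,\dots,2m-1$. These risks are nonincreasing, so the choice $m=\lceil N/2\rceil$ proves Eq.~(\ref{eq:two}).

\subsection{Leading constant}

To improve the constant, attach to each data point a further auxiliary variable $u$, uniform on $[0,1)$, and place its coordinate $x_c$ at the position $c+u$. Under $Q_\theta$, the coordinates at positions below $\theta$ have law $P_2$, and the others have law $P_1$. For an integer $K\ge1$, let $\theta$ range over the translation group $K^{-1}\mathbb Z$. Since $Q_0$ and $Q_1$ differ only in the law of $x_0$, this is again a completion.

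Draw $N$ data points from $Q_0$. Their positions cut the line into gaps of lengths $\gamma_k$, $k\in\mathbb Z$, where gap $0$ contains the origin. The lengths have period $N$. By the usual representation of uniform spacings, $(\gamma_0,\dots,\gamma_{N-1})$ has the law of
\begin{equation}
\frac{(\tau_0+\tau,\ \tau_1,\dots,\tau_{N-1})}{\tau+\tau_0+\dots+\tau_{N-1}},
\label{eq:gaps}
\end{equation}
where $\tau$ and $\tau_k$, $k\in\mathbb Z$, are independent exponential variables of mean one. On gap $k$, the likelihood ratio $L_\theta/L_0$ takes a constant value $\ell_k$. The sequence $(\ell_k)$ is independent of the gaps. It has the law of the likelihood ratios for \emph{one} sample of the preceding chain. In particular, $H_1=\langle\ln\sum_k\ell_k\rangle$ is finite.

If gap $k$ contains $n_k$ points of $K^{-1}\mathbb Z$, then $n_k/K\to\gamma_k$ as $K\to\infty$, with $n_k/K\le1$ and $n_0/K\ge\gamma_0/2$. By Eq.~(\ref{eq:risk}) and dominated convergence, the risk tends to $F_N-F_{N+1}$, where $F_N=\langle\ln\sum_k\gamma_k\ell_k\rangle$. This limit bounds $\rho_N(\mathcal M)$ from above and is nonincreasing in $N$.

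From now on put $w_k=\ell_k/\sum_j\ell_j$, and define
\begin{equation}
W_N=\sum_kw_k\tau_{k\bmod N},\qquad W=\sum_kw_k\tau_k ,
\end{equation}
and $\bar w=\sum_jw_{jN}$. With the digamma function $\psi$, Eq.~(\ref{eq:gaps}) gives
\begin{equation}
F_N=H_1-\psi(N+1)+E_N,
\label{eq:F}
\end{equation}
where $E_N=\langle\ln(W_N+\tau\bar w)\rangle$. We claim that, with $E=\langle\ln(W+\tau w_0)\rangle$,
\begin{equation}
0\le E_N-E\le\frac{\pi}{2\sqrt N}.
\label{eq:E}
\end{equation}

Fix $w$, and choose one representative of each residue class modulo $N$, with probability proportional to $w_k$. Moving the weight of each class to its representative turns $W$ into a variable with the law of $W_N$, and $W$ is the average over these choices. By Jensen's inequality, every convex function has mean at $W$ no larger than its mean at $W_N$. Jensen's inequality also shows that $W^{-1/2}$ and $W_N^{-1/2}$ have conditional means at most $\sqrt\pi$.

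Since $\tau_0+\tau$ has density $te^{-t}$, we have $E_N=\langle\tau_0\ln W_N\rangle$. Let $\varphi_k$ be the average of $\tau_{k\bmod N}\ln W_N$ over the exponential variables. These functions are covariant under shifts, and they are bounded by the moment estimate above. Equation~(\ref{eq:nishimori}) gives $E_N=\langle W_N\ln W_N\rangle$, and likewise $E=\langle W\ln W\rangle$. Convexity of $z\ln z$ proves $E_N\ge E$.

In the other direction, concavity of the logarithm gives $E_N\le\langle\ln(W+\tau\bar w)\rangle$. Using $\ln(1+z)\le\sqrt z$ and $\langle\sqrt\tau\rangle=\sqrt\pi/2$, we obtain
\begin{equation}
E_N-E\le\Bigl\langle\sqrt{\frac{\tau(\bar w-w_0)}{W}}\Bigr\rangle\le\frac\pi2\sqrt{\langle\bar w-w_0\rangle}.
\end{equation}
It remains to show that $\langle\bar w-w_0\rangle\le1/N$. For $k\ge0$, write $\ell_k=y_1\cdots y_k$, where the ratios $y_i$ are independent and identically distributed with mean at most one. Put $S=\sum_{j\le k}\ell_j$ and $Y=y_{k+2}+y_{k+2}y_{k+3}+\cdots$. Then
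\begin{equation}
w_{k+1}=\frac{\ell_ky_{k+1}}{S+\ell_ky_{k+1}(1+Y)}
\end{equation}
is concave and nondecreasing in $y_{k+1}$. By Jensen's inequality,
\begin{equation}
\langle w_{k+1}\rangle\le\Bigl\langle\frac{\ell_k}{S+\ell_k(1+Y)}\Bigr\rangle\le\Bigl\langle\frac{\ell_k}{S+\ell_kY}\Bigr\rangle=\langle w_k\rangle .
\end{equation}
The same argument applies on the negative side. For $j\ne0$, the mean $\langle w_{jN}\rangle$ is therefore at most the average of $\langle w_k\rangle$ over the block of $N$ indices that extends from $jN$ toward the origin. These blocks are disjoint, so $\langle\bar w-w_0\rangle\le1/N$. This proves Eq.~(\ref{eq:E}).

For $1\le m\le N$, monotonicity of the differences and Eqs.~(\ref{eq:F}) and (\ref{eq:E}) give
\begin{eqnarray}
\rho_N(\mathcal M)&\le&\frac{F_m-F_{N+1}}{N+1-m}\nonumber\\
&\le&\frac1{m+1}+\frac{\pi}{2\sqrt m\,(N+1-m)}.
\end{eqnarray}
For $N\ge2$, the choice $m=N-\lfloor N^{3/4}\rfloor$ yields $1/N+O(N^{-5/4})$, uniformly over all pairs of models. This completes the proof of Eq.~(\ref{eq:main}).

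\section{Conclusion}

We have determined how far the Nishimori guarantee can be carried by enlarging the model set to a gauge orbit. Any two models can be completed at a price of order $1/N$, and the sharp leading constant is one. Three models admit no uniform bound at any sample size. A family that contains a segment of mixtures has no completion on which a covariant estimator has finite loss. Every finite set can eventually be completed, but in the worst case this needs as many samples, up to a constant factor, as suffice to identify the true model.

These results limit the method of gauge symmetry. We have not shown that symmetry is necessary for Eq.~(\ref{eq:guarantee}) on a particular model set.

Two quantitative questions remain. For coins with biases $\epsilon/2$, $\epsilon$, and $3\epsilon/2$, the sample size at which the price falls below one lies between the orders $\epsilon^{-1/2}$ and $\epsilon^{-1}$, by Eqs.~(\ref{eq:three}) and (\ref{eq:tree}). The largest number of collinear models compatible with a covariant estimator of finite risk is at most $2N$. It is at least of order $\sqrt{N/\ln N}$, by Eq.~(\ref{eq:tree}) applied to equally spaced coins. We do not know the exact order in either case.

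\end{document}
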